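# What the Kernel Leaves Behind: Minimax rates for sample selection bias with Gaussian kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lioui and Scaillet (2025) impute undisclosed carbon emissions from a Heckman model whose outcome equation is a sum of Gaussian kernels centred at sorted portfolios. Such kernels nearly reproduce the inverse Mills ratio, and we show how this limits any method. We assume normal errors, a sparse linear probit index, and bounded characteristics with a joint density bounded above and below. The outcome function is sparse, additive and of bounded Gaussian kernel norm. One probit slope is fixed and nonzero, and $\nu$ is the norm of the others. Up to constants, the minimax rate for the selection coefficient is

$$N^{-1/2}\big/\big(\rho^{-k_N}+\nu\big),$$

where $k_N\sim\log N/\log\log N$ is explicit and $\rho>1$ is determined by the complex zeros of the normal distribution function. If a single characteristic drives disclosure, root-$N$ estimation is impossible, but the loss is smaller than any power of $N$ and no exclusion restriction is needed. A double machine learning estimator with $k_N+1$ portfolios attains the rate. The lower bound extends to testing, variable selection and imputation. If the outcome may contain interactions of order $q$ and the probit index is fixed and non-constant, root-$N$ estimation is possible exactly when more than $q$ characteristics drive disclosure.

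**Keywords:** sample selection, Gaussian kernel, minimax rate, double machine learning, carbon emissions.
**JEL Classification:** C12, C13, C14, C24, Q54.

# 1 Introduction

Many firms do not report their carbon emissions, and those that do are not a random sample. Chen, Lioui and Scaillet (2025), henceforth CLS, address this with a high-dimensional version of Heckman (1979). They model log emissions additively in a Gaussian reproducing kernel Hilbert space (RKHS), with one kernel for each of $L$ portfolios sorted on each characteristic. They state root-$N$ normality for the coefficient $\theta$ on the inverse Mills ratio, a test of $\theta=0$, and consistency of variable selection. Their application uses the same characteristics in both equations. It fixes $L=10$ and leaves a data-driven choice of $L$ for later work.

We ask whether these guarantees extend from a fixed number of portfolios to the RKHS that the portfolios approximate. The difficulty is specific to this design. The Gaussian RKHS is dense in the continuous functions, so it can imitate the correction term to any accuracy. Yet its elements are entire, whereas the inverse Mills ratio has a pole at every complex zero of the normal distribution function. The imitation is never exact, and its cost in RKHS norm determines what can be learned. All our findings hold under the normality, design and sparsity assumptions of Section 2, with a fixed bandwidth and a fixed bound on the kernel norm.

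Our first finding is the minimax rate for $\theta$ in the additive model, up to constants (Theorem 1). When one characteristic drives disclosure, it is

$$N^{-1/2}\rho^{k_N}=N^{-1/2}\exp\Big\{(\log\rho+o(1))\frac{\log N}{\log\log N}\Big\}.$$

The base $\rho$ depends only on the range of the disclosure probability. Root-$N$ estimation returns exactly when the norm of the other probit slopes stays away from zero. The lower bound holds even if the selection equation is known. The matching estimator does not know it, and allows up to $\exp(N^{1/3})$ characteristics.

Our second finding concerns the number of portfolios, again with a single driver (Theorem 2). The rate is attained with $L=k_N+1$. A bounded number fewer leaves the Heckman regression with a worst-case bias of larger order. In the $L$-portfolio model of CLS itself, no estimator has error of smaller order than $\min(\rho^LN^{-1/2},N^{-1/4})$.

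Our third finding covers any fixed non-constant probit index (Theorem 3). Suppose the outcome may contain interactions of order $q$. If more than $q$ characteristics drive disclosure, the rate is $N^{-1/2}$. Otherwise it has the slower form above, and we determine the leading constant in the exponent.

Our fourth finding is that variable selection and the imputation of silent firms obey the same lower bound as $\theta$ (Theorem 4). It is sharp for them when there is a single driver and the number of characteristics is polynomial in $N$.

That the inverse Mills ratio is nearly collinear with *linear* regressors is well known (Leung and Yu (1996), Vella (1998)). Slow rates in the linear Heckman model come from singular information at zero selection slopes (Lee and Chesher (1986), Rotnitzky et al. (2000)). The closest minimax result is that of Song (2026). For a linear outcome in fixed dimension, Song obtains the rate $N^{-1/3}$ for outcome slopes when the selection slopes and the correlation may both be small, and root-$N$ once the selection slope is bounded away from zero. We work in that second regime and show that an infinite-dimensional outcome class removes the root-$N$ rate.

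Escanciano et al. (2016), Pan and Zhang (2024) and Kim and Lee (2025) dispense with exclusion restrictions, but keep a linear outcome or outcome index. Das et al. (2003) allow a nonparametric outcome and use exclusion restrictions. We know of no earlier minimax rate for $\theta$ with a Gaussian kernel outcome.

Several of our tools are borrowed. The lower bounds are two-point arguments in the manner of Donoho and Liu (1991). Separating a parametric term from a smoother nuisance by the decay of expansion coefficients is familiar from partial splines (Shiau and Wahba (1988)). The estimator combines partialling out (Robinson (1988)), orthogonal scores (Chernozhukov et al. (2018)) and balancing weights (Javanmard and Montanari (2014), Athey et al. (2018)). The RKHS norm of weighted Chebyshev polynomials is estimated in Karvonen and Suzuki (2022). The kinship between Gaussian kernels, exponential sums and polynomials is developed by Driscoll and Fornberg (2002), Platte and Driscoll (2005) and Yarotsky (2013). We need a two-sided form of it that is exact up to constants, and prove one in Proposition 1.

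Section 2 presents the model and the source of identification. Section 3 treats the selection coefficient, and Section 4 variable selection and imputation. Section 5 concludes. Proofs are in the Appendix.

# 2 A kernel model with sample selection

## 2.1 Gaussian kernels and portfolios

Each firm has characteristics $X\in[-1,1]^J$. We write $\mathsf U$ for the uniform probability on a cube, and $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance in $L^2(\mathsf U)$. Fix a bandwidth $\sigma>0$ and let

$$K(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad G(x)=e^{|x|^2/2\sigma^2}.$$

The RKHS of $K$ on a cube consists of the functions

$$g(x)=\frac1{G(x)}\sum_m a_m\frac{x^m}{\sigma^{|m|}\sqrt{m!}},\qquad \|g\|_{\mathcal H}^2=\sum_m a_m^2<\infty, \tag{1}$$

where $m$ runs over multi-indices (Steinwart et al. (2006)). They satisfy $\|g\|_\infty\le\|g\|_{\mathcal H}$.

Fix $B>0$. The class $\mathcal F_q$ consists of the functions

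$$f(x)=\mu+\sum_{A\in\mathcal A}f_A(x_A),\qquad |\mu|+\sum_{A\in\mathcal A}\|f_A\|_{\mathcal H}\le B,$$

where $\mathcal A$ is an unknown family of at most $s$ sets, each with at most $q$ characteristics. The additive case is $q=1$. There the sum of norms is the kernel group lasso penalty of CLS, up to its normalisation by $\sqrt L$.

The portfolios for one characteristic are $L$ distinct points $P_1,\dots,P_L\in[-1,1]$, and we suppose throughout that $\sum_\ell P_\ell=0$. This holds for the midpoints of equal-sized portfolios when characteristics are rescaled ranks. The portfolios span the space

$$V_L=\operatorname{span}\{K(\cdot,P_\ell):\ell\le L\}.$$

The regression of CLS takes $f(x)=\sum_jf_j(x_j)$ with each $f_j\in V_L$.

## 2.2 Model and minimax rates

We observe $N$ independent copies of $(X,D,DY)$, where

$$Y=f(X)+\epsilon,\qquad D=\mathbf 1\big(t(X)+v>0\big),\qquad t(x)=\alpha+x^\top\beta .$$

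Let $M\ge1$ be a fixed constant.

**Assumption 1.** $\epsilon=\theta v+\varsigma u$, where $u$ and $v$ are independent standard normal variables, independent of $X$. Moreover $|\theta|\le1$ and $1/2\le\varsigma\le2$.

**Assumption 2.** $X$ has a density $p$ with respect to $\mathsf U$ with $1/M\le p\le M$, and $|\alpha|+\|\beta\|_1\le M$.

**Assumption 3.** $\beta$ has at most $s$ nonzero entries, $1\le s\le M\log N$, and $\log J\le N^{1/3}$.

The logarithmic sparsity parallels Condition 2 of CLS. No characteristic is known to be excluded from $f$. With $\lambda=\phi/\Phi$ and $h(x)=\lambda(t(x))$, the mean among disclosers is

$$\mathsf E[Y\mid X,D=1]=f(X)+\theta h(X).$$

Given $(\alpha,\beta)$, we call $r_N$ a *lower rate* over a class of outcome functions if the following holds for some $c>0$ and all large $N$. Every estimator of $\theta$, even one that knows $\alpha$, $\beta$, $\varsigma$ and $p$, errs by at least $cr_N$ with probability at least $1/3$ for some admissible $(\theta,f)$.

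We call $r_N$ an *upper rate* if an estimator that knows none of $\alpha,\beta,\varsigma,p$ has error $O_p(r_N)$, uniformly over the admissible $(\theta,\varsigma,f,p)$. A *minimax rate* is both. Estimators may use $\sigma,B,M,s,q$. Constants $c,C$ depend only on quantities that are held fixed.

## 2.3 Identification through complex zeros

The function $\Phi$ is entire of order two. It has complex zeros, since otherwise Hadamard's theorem would make it the exponential of a quadratic, contradicting its limits at $\pm\infty$. The zeros are non-real, and they are simple because $\Phi'=\phi$ never vanishes. Each is therefore a simple pole of $\lambda$. For $b\ne0$ define

$$\rho(\alpha,b)=\min\Big\{\big|z+\sqrt{z^2-1}\big|:\ \Phi(\alpha+bz)=0\Big\}>1,$$

taking the branch of modulus above one. This is the parameter of the largest ellipse with foci $\pm1$ inside which $\lambda(\alpha+bz)$ is analytic. It depends only on the range $[\alpha-|b|,\alpha+|b|]$ of the index. Define also

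$$w_k=(2\sigma)^k\sqrt{k!},\qquad k_N=\max\{k:w_k^2\le N\}.$$

Stirling's formula gives $k_N\sim\log N/\log\log N$.

**Condition 1 (Leading characteristic).** $\alpha$ and $\beta_1\neq0$ are fixed, while $\beta_2,\dots,\beta_J$ may depend on $N$. We write

$$\rho=\rho(\alpha,\beta_1),\qquad h_1(x_1)=\lambda(\alpha+\beta_1x_1),\qquad \nu=\Big(\sum_{j\ge2}\beta_j^2\Big)^{1/2}.$$

The portfolios capture the RKHS at a factorial speed, but the inverse Mills ratio only at a geometric one.

**Proposition 1.** *Under Condition 1 there is $L_0$ such that, for all $L\ge L_0$ and all portfolios as in Section 2.1:*

*(a) $c\rho^{-L}\le\operatorname{dist}(h_1,V_L)\le C\rho^{-L}$;*

*(b) $\operatorname{dist}(g,V_L)\le C\|g\|_{\mathcal H}/w_L$ for $g$ in the univariate RKHS, and $\operatorname{dist}(1,V_L)\le C/w_L$;*

*(c) $\|g\|_\infty\le CL\|g\|$ for $g\in V_L$.*

The zeros of $\Phi$ nearest the origin are approximately $1.916\pm2.816\,\mathrm i$ (Fettis et al. (1973)). They give the following values, which are bases of exponentials and not finite-sample bounds.

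| Range of the disclosure probability | 30% to 70% | 10% to 90% | 1% to 99% |
|---|---|---|---|
| $\rho$ | 13.0 | 5.4 | 3.1 |

# 3 Optimal inference on the selection coefficient

## 3.1 The minimax rate

**Theorem 1.** *Under Assumptions 1–3 and Condition 1, the minimax rate for $\theta$ over $\mathcal F_1$ is*

$$r_N=\frac{N^{-1/2}}{\rho^{-k_N}+\nu}. \tag{2}$$

*Algorithm 1 below attains it with $L=k_N+1$ portfolios. For some $c>0$ and all large $N$, the two error probabilities of any test of $\theta=0$ against $\theta=-cr_N$ sum to at least $2/3$. Conversely, at any prescribed asymptotic level there is a test whose power tends to one whenever $|\theta|/r_N\to\infty$.*

The two terms in the denominator of (2) are two sources of information. The term $\nu$ comes from interactions, which $h$ has and $f$ lacks. The term $\rho^{-k_N}$ comes from the poles. To see its origin, note that approximating $\theta h_1$ to degree $k$ leaves an error of order $|\theta|\rho^{-k}$ and costs an RKHS norm of order $|\theta|\rho^{-k}w_k$. The error is invisible below $N^{-1/2}$, and the cost is then affordable while $w_k\lesssim\sqrt N$.

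In the lower bound the active sets of the two equations share at most one characteristic. A bounded intersection, as in Assumption 4 of CLS, is thus not enough for root-$N$ inference over the RKHS.

## 3.2 A double machine learning estimator and test

Let $\Psi$ be a finite orthonormal family in $L^2(\mathsf U)$, called the dictionary, and let $S$ be a sparsity level. Split the sample into three parts of size $n=\lfloor N/3\rfloor$. We write $\mathsf E_n$ and $\|\cdot\|_n$ for the mean and root mean square over the third part. In Steps 1 and 2 all coefficients are restricted to the grid $N^{-1}\mathbb Z$.

---

**Algorithm 1: Estimating selection bias with balancing weights**

1. On the first part, choose $\hat t(x)=a+x^\top b$ to minimise $\sum_i\{D_i-\Phi(a+X_i^\top b)\}^2$ subject to $|a|+\|b\|_1\le M$ and $\|b\|_0\le s$. Set $\hat h=\lambda(\hat t)$.

2. On the second part, choose $(\tilde f,\tilde\theta)$ to minimise $\sum_iD_i\{Y_i-g(X_i)-\vartheta\hat h(X_i)\}^2$. Here $|\vartheta|\le1$ and $g=\sum_{\psi\in\Psi}b_\psi\psi$, with $\|b\|_0\le S$ and $\|b\|_2\le B+1$.

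3. On the third part, choose $\hat\gamma\in\mathbb R^n$ to minimise $\|\gamma\|_n$ subject to
$$\mathsf E_n[\gamma\,\phi(\hat t)]=1,\qquad \max_{\psi\in\Psi}\big|\mathsf E_n[\gamma\,\Phi(\hat t)\psi]\big|\le N^{-1/4}.$$
Set $\hat\gamma=0$ if this is infeasible.

4. Compute $R=D\{Y-\tilde f(X)\}-\tilde\theta\big[\phi(\hat t)-\hat t\,\{D-\Phi(\hat t)\}\big]$.

**Output:** $\hat\theta=\tilde\theta+\mathsf E_n[\hat\gamma R]$.

---

The score of CLS centres the inverse Mills ratio at its mean. The weights in Step 3 instead balance the whole dictionary. The term in $D-\Phi(\hat t)$ removes the first-order effect of estimating the index.

**Proposition 2.** *Let Assumptions 1–3 hold with $\|f\|_\infty\le B$. Suppose that:*

- *$S$ and $\max_\psi\|\psi\|_\infty$ are bounded by a fixed power of $\log N$, and $\log|\Psi|\le C\log(JN)$;*
- *the projection $f^\circ$ of $f$ on $\operatorname{span}\Psi$ has at most $S$ nonzero coefficients, and $\|f-f^\circ\|\le CN^{-1/2}$;*
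- *$\Delta=\operatorname{dist}(h,\operatorname{span}\Psi)\ge N^{-1/20}$.*

*Then, uniformly over such models,*

$$\hat\theta-\theta=O_p\big(N^{-1/2}\|\hat\gamma\|_n\big),\qquad \|\hat\gamma\|_n=O_p(1/\Delta).$$

*Moreover, for a constant $C_0$,*

$$\|\hat t-t\|_\infty+\|\tilde f+\tilde\theta\hat h-f-\theta h\|=O_p(\delta_N),\qquad \delta_N=(\log N)^{C_0}\sqrt{\log(JN)/N}. \tag{3}$$

For Theorem 1, the dictionary consists of the constant and, for each characteristic, an orthonormal basis of

$$V_L^0=\Big\{g\in V_L:\int g\,d\mathsf U=0\Big\}.$$

The test rejects when $|\hat\theta|>C_1N^{-1/2}\|\hat\gamma\|_n$, with $C_1$ large enough for the prescribed level.

## 3.3 The number of portfolios

**Theorem 2.** *Let Assumptions 1–3 and Condition 1 hold, and let $L\ge L_0$, possibly depending on $N$.*

*(i) Over the functions $\sum_jf_j(x_j)$ with $f_j\in V_L$, a lower rate for $\theta$ is*

$$\min\Big\{\frac{N^{-1/2}}{\rho^{-L}+\nu},\ N^{-1/4}\Big\}.$$

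*(ii) Let $J=1$ and $\theta=0$. Let $\vartheta_L$ be the coefficient on $h$ in the population regression of $Y$ on $h$ and $V_L$ among disclosers. There is an integer $i_0$, independent of $L$, such that some $f\in\mathcal F_1$ gives*

$$\vartheta_L\le-c\rho^L/w_{L+i_0}.$$

*In particular $\vartheta_L\le-c\sqrt{k_N}\,r_N$ for this $f$ whenever $L<k_N-i_0$.*

Part (i) concerns the model of CLS exactly. With a single driver, each extra portfolio multiplies the lower bound by $\rho$ until it reaches $N^{-1/4}$. Part (ii) shows that too few portfolios can produce a negative coefficient, the signature of green silence, when there is no selection bias. In these two senses the right number of portfolios is $k_N+O(1)$.

## 3.4 Kernels with interactions

When several characteristics drive disclosure, the root-$N$ rate in Theorem 1 rests on the absence of interactions in $f$. The next result shows what remains once they are allowed.

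**Theorem 3.** *Let Assumptions 1–3 hold. Fix $q\ge1$, $\alpha$, and a vector $\beta$ with $d\ge1$ nonzero entries, none depending on $N$. Let $\bar\rho=\rho(\alpha,\|\beta\|_1)$.*

*(i) If $d>q$, the minimax rate for $\theta$ over $\mathcal F_q$ is $N^{-1/2}$.*

*(ii) If $d\le q$, then for every $\eta>0$ the sequence*

$$N^{-1/2}\exp\Big\{(\log\bar\rho\mp\eta)\frac{\log N}{\log\log N}\Big\}$$

*is a lower rate over $\mathcal F_q$ with the minus sign, and an upper rate with the plus sign.*

For fixed $J=q$, the outcome ranges over a ball of the full multivariate RKHS. There is then neither additivity nor an exclusion restriction, and $\theta$ is still estimable at the rate $N^{-1/2+o(1)}$. The constant $\log\bar\rho$ depends on the model only through the range of the disclosure probability.

# 4 Variable selection and imputation under sample selection bias

For $f\in\mathcal F_1$, let $f^{(j)}=\mathsf E_{\mathsf U}[f\mid x_j]-\mathsf E_{\mathsf U}f$, and call $j$ active if $f^{(j)}\neq0$. The imputation target for a silent firm is

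$$y_0(x)=\mathsf E[Y\mid X=x,D=0]=f(x)-\theta\frac{\phi(t(x))}{\Phi(-t(x))}.$$

We use the estimators $\hat f=\tilde f+(\tilde\theta-\hat\theta)\hat h$ and $\hat y_0=\hat f-\hat\theta\phi(\hat t)/\Phi(-\hat t)$.

**Theorem 4.** *Let Assumptions 1–3 and Condition 1 hold, with $f\in\mathcal F_1$.*

*(i) For large $N$ there are two admissible models whose $N$-sample laws are within $1/3$ in total variation, with the following properties.*

- *In the first, $\theta=-cr_N$ and characteristic 1 is inactive.*
- *In the second, $\theta=0$ and $\|f^{(1)}\|\ge c'r_N$.*
- *At every $x$, the value of $y_0$ in the first exceeds that in the second by at least $c'r_N$.*

*(ii) Uniformly, $\|\hat f-f\|+\|\hat y_0-y_0\|=O_p(r_N+\delta_N)$. Suppose that all active components have norm at least $a_N$, where $a_N/(r_N+\delta_N)\to\infty$. Then $\{j:\|\hat f^{(j)}\|>a_N/2\}$ equals the active set with probability tending to one.*

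If $\nu=0$ and $J\le N^M$, then $\delta_N=o(r_N)$, because $\rho^{k_N}$ exceeds every power of $\log N$. The order $r_N$ is then exact for estimating $f$, for imputation and for the smallest selectable component. If $\theta$ were known, (3) would give $f$ at the faster rate $\delta_N$.

The first model in (i) has the pattern that CLS report for firm size: it drives disclosure, it is absent from emissions, and $\theta$ is negative. In the second, the same characteristic affects emissions and there is no selection bias. At the scale $r_N$, no procedure reliably separates the two.

# 5 Concluding thoughts

Under our assumptions, a Gaussian kernel correction draws on two sources of information: interactions that the outcome is assumed to lack, and the poles of the inverse Mills ratio. The first gives root-$N$ inference. The second gives the rate $N^{-1/2}\rho^{k_N}$, and no method does better.

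We do not claim that the empirical estimates of CLS are wrong. Many characteristics are active in their selection equation, so an exactly additive outcome would place them in the favourable regime.

Our results have limits. The lower bounds extend to every larger outcome class, but the upper bounds rely on the probit link and on the analyticity of $f$, which is a strong assumption (Karvonen and Oates (2026)). The density bound in Assumption 2 restricts dependence among many characteristics. Steps 1 and 2 of Algorithm 1 search over supports and are not computationally efficient. We do not claim that the cap $N^{-1/4}$ in Theorem 2 is sharp, and Theorem 3(ii) determines only the leading term of the exponent.

# Appendix: Proofs

For $F$ on $[-1,1]$, write $F=c_0/2+\sum_{m\ge1}c_mT_m$ for its Chebyshev series. Let $E_m(F)$ be its distance to the polynomials of degree less than $m$, with $E_0(F)=\|F\|$. Then $E_m(F)\le\sum_{l\ge m}|c_l|$. We use twice the inequality

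$$\frac{(m-i)!}{m!}\le (m!)^{-i/m}\le\Big(\frac3m\Big)^i,\qquad 0\le i\le m,\quad m\ge1. \tag{4}$$

**Lemma 1.** *(a) Let $b\ne0$ and $\rho=\rho(\alpha,b)$. Let $F$ be $\lambda(\alpha+bx)$ or $G(x)\lambda(\alpha+bx)$. Then $|c_m|\le C\rho^{-m}$ and $c\rho^{-m}\le E_m(F)\le C\rho^{-m}$ for all $m$.*

*(b) If $F=\sum_ia_i(x/\sigma)^i/\sqrt{i!}$, then $E_m(F)\le C\sup_i|a_i|/w_m$.*

*(c) Under Condition 1, for each $k$ there is $g_k$ with $\|g_k-h_1\|_\infty\le C\rho^{-k}$ and $\|g_k\|_{\mathcal H}\le C\rho^{-k}w_k$.*

*Proof.* (a) Let $z_1,\dots,z_r$ be the poles of $F$ on the ellipse of parameter $\rho$. Write $z_i=(\xi_i+\xi_i^{-1})/2$, where the $\xi_i$ are distinct and of modulus $\rho$. Then

$$F(x)=\sum_i\frac{a_i}{z_i-x}+F_0(x),$$

where all $a_i\ne0$ and $F_0$ is analytic on a closed ellipse of parameter $\rho'>\rho$. By Bernstein's theorem, the Chebyshev coefficients of such a function are $O(\rho'^{-m})$ (Trefethen (2013), Theorem 8.1). Those of $1/(z_i-x)$ are $4\xi_i^{-m}/(\xi_i-\xi_i^{-1})$. This gives the upper bounds, and also

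$$\rho^l(c_l-c_{l+2})=\sum_i4a_i\xi_i^{-1}(\rho/\xi_i)^l+o(1).$$

The Vandermonde matrix of the numbers $\rho/\xi_i$ is invertible, and these numbers have modulus one. Hence, for large $m$, some $l\in\{m,\dots,m+r-1\}$ has $|c_l-c_{l+2}|\ge c\rho^{-m}$.

On the other hand $|T_l-T_{l+2}|\le2\sqrt{1-x^2}$, and $c_l-c_{l+2}$ vanishes on polynomials of degree less than $m\le l$. So $|c_l-c_{l+2}|\le(8/\pi)E_m(F)$. This proves the lower bound for large $m$, and monotonicity of $E_m$ extends it to all $m$.

(b) The $m$th Chebyshev coefficient of $x^i$ is $2^{1-i}\binom{i}{j}$ if $i=m+2j$ with $j\geq0$, and zero otherwise. Also $(m+2j)!\,m!/(m+j)!^2\le\binom{2j}{j}\le4^j$. Therefore, if $\sup|a_i|\le1$,

$$|c_m|\le\frac2{w_m}\sum_j\frac{(2\sigma)^{-2j}}{j!}\frac{\sqrt{(m+2j)!\,m!}}{(m+j)!}\le\frac{2e^{1/2\sigma^2}}{w_m}.$$

Sum over degrees at least $m$, using $w_{l+1}/w_l\to\infty$.

(c) The coefficient of $x^{m-2j}$ in $T_m$ has modulus at most $2^{m-2j}m^j/j!$. By (1) and (4), as in Karvonen and Suzuki (2022),

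$$\|T_m/G\|_{\mathcal H}\le\sum_j(2\sigma)^{m-2j}\frac{m^j}{j!}\sqrt{(m-2j)!}\le w_me^{3/4\sigma^2}.$$

Let $Gg_k$ be the Chebyshev series of $Gh_1$ truncated at degree $k$. By (a), the uniform error is at most $C\rho^{-k}$, and

$$\|g_k\|_{\mathcal H}\le C\sum_{m\le k}\rho^{-m}w_m\le C\rho^{-k}w_k.\qquad\square$$

*Proof of Proposition 1.* Put $\tau_\ell=P_\ell/\sigma^2$. Multiplication by $G$ maps $V_L$ onto $\mathcal E=\operatorname{span}\{e^{\tau_\ell x}\}$, and changes norms by bounded factors. Let $IF(x)=\int_0^xF$, and define

$$\Lambda=\prod_\ell(1-\tau_\ell I)=\sum_{i=0}^L(-1)^ie_iI^i,$$

where the $e_i$ are the elementary symmetric functions of the $\tau_\ell$. In the sense of distributions, $\partial^L\Lambda F=\prod_\ell(\partial-\tau_\ell)F$. Thus $F\in\mathcal E$ if and only if $\Lambda F$ is a polynomial of degree less than $L$.

We first show that $\Lambda$ is close to the identity on high degrees. Let $p_l$ be the orthonormal Legendre polynomials. The Legendre equation and Bessel's inequality give

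$$\sum_ll(l+1)\langle IF,p_l\rangle^2\le\|\sqrt{1-x^2}\,F\|^2.$$

Subtracting from $F$ its best approximation of degree less than $m-1$, we obtain $E_m(IF)\le E_{m-1}(F)/m$. By (4),

$$E_m(I^iF)\le(3/L)^iE_{m-i}(F),\qquad i\le L\le m.$$

Next, $e_1=\sum_\ell\tau_\ell=0$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we have

$$\Big|\prod_\ell(1+\tau_\ell z)\Big|\le\exp\big(L|z|^2/2\sigma^4\big).$$

Cauchy's estimate on the circle $|z|=3/(a\sqrt L)$ gives $|e_i|\le C_a(a\sqrt L/3)^i$ for any fixed $a>0$. Hence

$$E_m(\Lambda F-F)\le C_a\sum_{i=2}^L\Big(\frac a{\sqrt L}\Big)^iE_{m-i}(F),\qquad m\ge L. \tag{5}$$

Let $\Pi$ be the projection onto the orthogonal complement of the polynomials of degree less than $L$. By (5), the operator $\Pi(\Lambda-1)$ has norm at most $C/L\le1/2$ for large $L$. So $\Pi\Lambda$ has norm at most $3/2$ and kernel $\mathcal E$. Its restriction to the range of $\Pi$ is invertible, with inverse of norm at most 2. It follows that

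$$\tfrac23E_L(\Lambda F)\le\operatorname{dist}(F,\mathcal E)\le2E_L(\Lambda F). \tag{6}$$

(a) For $F=Gh_1$, Lemma 1(a) and (5) with $a=1$ give $E_L(\Lambda F-F)\le C\rho^{-L}/L$. Thus $E_L(\Lambda F)$ is of exact order $\rho^{-L}$, and (6) applies.

(b) Lemma 1(b) applies to $F=Gg$ by (1). It also applies to $F=G$, whose nonzero coefficients are $a_{2j}=\sqrt{(2j)!}/(2^jj!)\le1$. Since $w_L/w_{L-i}\le(2\sigma\sqrt L)^i$, inequality (5) with $a=1/(4\sigma)$ gives $E_L(\Lambda F)\le C\sup|a_i|/w_L$. Apply (6).

(c) For $F\in\mathcal E$ and $m\ge L$ we have $E_m(F)=E_m(\Lambda F-F)$. For large $L$, induction on $m$ in (5) with $a=1$ gives $E_m(F)\le2^{L-m}\|F\|$, a bound that is trivial for $m\le L$. As $\|p_m\|_\infty=\sqrt{2m+1}$,

$$\|F\|_\infty\le L\|F\|+\sum_{m\ge L}\sqrt{2m+1}\,2^{L-m}\|F\|\le CL\|F\|.\qquad\square$$

**Lemma 2.** *Fix $\varsigma=1$ and a design and index satisfying Assumption 2. There is $c_0>0$, depending only on $M$, with the following property. If*

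$$|\theta|\le c_0N^{-1/4}\qquad\text{and}\qquad\|\theta h-f_0\|\le c_0N^{-1/2},$$

*then the $N$-sample laws of the models $(\theta,\,f=0)$ and $(0,\,f=f_0)$ are within $1/3$ in total variation.*

*Proof.* The law of $(X,D)$ is the same in both models. Given $X=x$ and $D=1$, the first has $Y=\theta h(x)+u+\theta z$. Here $z=v-\lambda(t(x))$, with $v$ conditioned to exceed $-t(x)$, so $\mathsf Ez=0$. Let $z'$ be an independent copy of $z$. The $\chi^2$ divergence of this law from $\mathcal N(\theta h(x),1)$ is

$$\mathsf Ee^{\theta^2zz'}-1\le\tfrac12\theta^4\big(\mathsf Ez^2e^{\theta^2z^2/2}\big)^2\le C\theta^4,$$

uniformly for $|\theta|\le1/2$ and $|t(x)|\le M$.

The squared Hellinger distance is at most the $\chi^2$ divergence. Between $\mathcal N(a,1)$ and $\mathcal N(b,1)$ it is at most $(a-b)^2/4$. By the triangle inequality, the squared Hellinger distance for one observation is at most

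$$C\big(\theta^4+\|\theta h-f_0\|^2\big)\le Cc_0^2/N.$$

It is subadditive over independent observations, and total variation is at most the Hellinger distance. $\square$

For such a pair, the error probabilities of any test sum to at least $2/3$. Any estimator therefore errs by at least $|\theta|/2$ with probability at least $1/3$ under one of the two models.

*Proof of Proposition 2.* **Preliminary estimates.** Steps 1 and 2 are least squares over finite classes $\mathcal G$. Let $\bar b\ge1$ bound the candidates and the true regression function, and let $d_g^2$ be the excess risk of a candidate $g$. In both steps $d_g$ is equivalent to the $L^2(\mathsf U)$ error of $g$.

The noise is conditionally sub-Gaussian, so the excess loss has $j$th absolute moment at most $j!\,(C\bar b^2)^{j-1}d_g^2$ for $j\ge2$. Apply Bernstein's inequality and a union bound. With probability at least $1-1/N$, every empirical excess loss is then within $d_g^2/2+C\bar b^2\log(N|\mathcal G|)/n$ of $d_g^2$. Hence the minimiser $\hat g$ satisfies

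$$d_{\hat g}^2\le3\min_gd_g^2+C\bar b^2\log(N|\mathcal G|)/n.$$

In both steps, $\bar b$ and $\log|\mathcal G|/\log(JN)$ are bounded by powers of $\log N$.

In Step 1, compare with $(\alpha,\beta)$ rounded towards zero. The function $\Phi$ is bi-Lipschitz on $[-M,M]$, and $\|\hat t-t\|_\infty\le\sqrt{3(2s+1)}\,\|\hat t-t\|$. In Step 2, condition on the first part and compare with the rounded version of $f^\circ+\theta\hat h$. Together these give (3), with error at most $C\delta_N$ on an event of probability at least $1-2/N$. We condition on the first two parts and work on this event.

We have $\hat\Delta=\operatorname{dist}(\hat h,\operatorname{span}\Psi)\ge\Delta/2$ and

$$\|(\tilde f-f^\circ)+(\tilde\theta-\theta)\hat h\|\le C\delta_N.$$

So $|\tilde\theta-\theta|$ and $\|\tilde f-f^\circ\|$ are at most $C\delta_N/\Delta$. The difference $\tilde f-f^\circ$ has at most $2S$ nonzero coefficients. Since $1/3-1/20>0.28$, for large $N$ each of the following is at most $\varepsilon_N=N^{-0.28}$:

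- $\|\hat t-t\|_\infty$ and $|\tilde\theta-\theta|$;
- $\|\tilde f-f^\circ\|_\infty$ and the $\ell^1$ norm of the coefficients of $\tilde f-f^\circ$.

**The weights.** Let $h^\perp$ be the residual of $\hat h$ on $\operatorname{span}\Psi$ in $L^2(\mathsf U)$, and set

$$\gamma^*=\frac{h^\perp}{\hat\Delta^2\,p\,\Phi(\hat t)}.$$

Then $\mathsf E[\gamma^*\Phi(\hat t)\psi]=0$ for all $\psi$, $\mathsf E[\gamma^*\phi(\hat t)]=1$, and $\mathsf E[\gamma^{*2}]\le C/\Delta^2$.

Nemirovski's inequality states that independent centred vectors $Z_i\in\mathbb R^P$ satisfy $\mathsf E\|\sum_iZ_i\|_\infty^2\le C\log(2P)\sum_i\mathsf E\|Z_i\|_\infty^2$ (Dümbgen et al. (2010)). It gives

$$\max_\psi\big|\mathsf E_n[\gamma^*\Phi(\hat t)\psi]\big|=O_p(\varepsilon_N)=o_p(N^{-1/4}).$$

By Chebyshev's inequality, $\mathsf E_n[\gamma^*\phi(\hat t)]=1+o_p(1)$. So $\gamma^*/\mathsf E_n[\gamma^*\phi(\hat t)]$ is feasible with probability tending to one, and $\|\hat\gamma\|_n=O_p(1/\Delta)$. Feasibility also implies $\|\hat\gamma\|_n\ge1$.

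**The error.** Put $R'=R-D(f-f^\circ)(X)$. Its variance given $X$ is bounded. We have $\mathsf E[D\epsilon\mid X]=\theta\phi(t)$ and, because $\phi'(t)=-t\phi(t)$,

$$\phi(\hat t)-\hat t\{\Phi(t)-\Phi(\hat t)\}=\phi(t)+O(\varepsilon_N^2).$$

Therefore, uniformly in $X$,

$$\mathsf E[R'\mid X]=(\theta-\tilde\theta)\phi(\hat t)+\Phi(\hat t)(f^\circ-\tilde f)+O(\varepsilon_N^2).$$

Using the equality constraint in Step 3,

$$\begin{aligned}\hat\theta-\theta={}&\mathsf E_n\big[\hat\gamma(R'-\mathsf E[R'\mid X])\big]+\mathsf E_n\big[\hat\gamma D(f-f^\circ)\big]\\&+\mathsf E_n\big[\hat\gamma\,\Phi(\hat t)(f^\circ-\tilde f)\big]+O(\varepsilon_N^2)\|\hat\gamma\|_n.\end{aligned}$$

The weights depend on the third part only through its characteristics, so the first term is $O_p(N^{-1/2}\|\hat\gamma\|_n)$. The second is of the same order by the Cauchy–Schwarz and Markov inequalities. The third is at most $N^{-1/4}\varepsilon_N=o(N^{-1/2})$ by the balance constraint. Finally $\varepsilon_N^2=o(N^{-1/2})$. $\square$

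*Proof of Theorem 1.* Since $\lambda$ is Lipschitz on $[-M,M]$,

$$\|h-h_1\|\le C\nu. \tag{7}$$

**Lower bound.** Take $\theta=-cr_N$ and $f_0=\theta g_{k_N}(x_1)$, with $g_k$ from Lemma 1(c). Then

$$\|f_0\|_{\mathcal H}\le cC\,N^{-1/2}w_{k_N}\le cC,\qquad \|\theta h-f_0\|\le cC\,r_N(\rho^{-k_N}+\nu)=cC\,N^{-1/2}.$$

Also $r_N\le N^{-1/2+o(1)}$. For small $c$ we have $f_0\in\mathcal F_1$, and Lemma 2 applies. This proves the lower bounds for estimation and for testing.

**Upper bound.** Let $L=k_N+1$, so that $w_L>\sqrt N$. Let $W_L=V_L^0\oplus\operatorname{span}\{1\}$, and let $\chi$ be the projection of $1$ on $V_L$. Then $V_L=V_L^0\oplus\operatorname{span}\{\chi\}$, and both sums are orthogonal. The projections on $V_L$ and $W_L$ thus differ in operator norm by the sine of the angle between $\chi$ and $1$, which is $\|1-\chi\|\le C/w_L$. Hence parts (a) and (b) of Proposition 1 hold for $W_L$ when $L$ is large.

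The dictionary of Section 3.2 is orthonormal because $\mathsf U$ is a product measure. By Proposition 1(c), its elements are bounded by $CL$. The projection of $f\in\mathcal F_1$ has at most $S=1+sL$ nonzero coefficients, and

$$\|f-f^\circ\|\le CB/w_L\le CN^{-1/2}.$$

It remains to bound $\Delta$. By (7),

$$\Delta\ge\operatorname{dist}(h_1,W_L)-C\nu\ge c\rho^{-L}-C\nu. \tag{8}$$

The functions $3x_1x_j$, $j\ge2$, are orthonormal and orthogonal to all additive functions. Integrating by parts in $x_1$ and $x_j$ gives

$$\langle h,x_1x_j\rangle=\beta_1\beta_j\int\lambda''(t(x))\frac{(1-x_1^2)(1-x_j^2)}4\,d\mathsf U.$$

The inverse Mills ratio satisfies $\lambda''>0$ on $\mathbb R$ (Sampford (1953)), so the integral is at least $c$. Bessel's inequality gives $\Delta\ge c\nu$. Together with (8), this yields

$$\Delta\ge c(\rho^{-k_N}+\nu)\ge N^{-1/20}$$

for large $N$. Proposition 2 now gives $\hat\theta-\theta=O_p(r_N)$.

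It also shows that the test of Section 3.2 has the prescribed asymptotic level when $C_1$ is large enough. The critical value is $O_p(r_N)$, so the power tends to one when $|\theta|/r_N\to\infty$. $\square$

*Proof of Theorem 2.* (i) Let $g$ be the projection of $h_1$ on $V_L$. By Proposition 1(a) and (7), $\|h-g\|\le C(\rho^{-L}+\nu)$. Apply Lemma 2 with $-\theta$ a small multiple of the stated rate and $f_0=\theta g(x_1)$.

(ii) Let $\langle\cdot,\cdot\rangle_*$ be the inner product under the law of $X$ among disclosers. Its norm is equivalent to $\|\cdot\|$. Let $h^\perp$ be the residual of $h$ on $V_L$ in this inner product. Then

$$\vartheta_L=\frac{\langle h^\perp,f\rangle_*}{\|h^\perp\|_*^2},\qquad \|h^\perp\|_*\ge c\rho^{-L}.$$

By Lemma 1(c) we can choose $i_0$, independent of $L$, such that $g=g_{L+i_0}$ satisfies $\|h-g\|_*\le\|h^\perp\|_*/2$. Then $\langle h^\perp,g\rangle_*\ge\|h^\perp\|_*^2/2$. For $f=-Bg/\|g\|_{\mathcal H}$ we obtain

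$$\vartheta_L\le-\frac B{2\|g\|_{\mathcal H}}\le-\frac{c\rho^{L+i_0}}{w_{L+i_0}}.$$

The sequence $\rho^m/w_m$ is eventually decreasing. So for $m=L+i_0\le k_N-1$,

$$\frac{\rho^m}{w_m}\ge\frac{c\rho^{k_N-1}}{w_{k_N-1}}\ge c\sqrt{k_N}\,\rho^{k_N}N^{-1/2}=c\sqrt{k_N}\,r_N.\qquad\square$$

*Proof of Theorem 3.* Relabel so that $\beta$ is supported on $\{1,\dots,d\}$. Let $\pi_k$ be the Chebyshev series of $y\mapsto\lambda(\alpha+\|\beta\|_1y)$ truncated below degree $k$, and put

$$H_k(x)=\pi_k\big(x^\top\beta/\|\beta\|_1\big).$$

By Lemma 1(a), $\|h-H_k\|_\infty\le C\bar\rho^{-k}$.

**Upper bounds.** By (1) and the Cauchy–Schwarz inequality, each $f_A$ extends to an entire function with

$$|f_A(z)|\le\|f_A\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2/\sigma^2}.$$

For $x$ in the cube, apply Cauchy's estimate to $\zeta\mapsto f_A(\zeta x)$ on the circle $|\zeta|=\sqrt k$. For $k\ge4$, the Taylor polynomial of total degree less than $k$ then has uniform error at most $2\|f_A\|_{\mathcal H}\,e^{qk/\sigma^2}k^{-k/2}$. Let $k$ be the least integer at least 4 with $e^{qk/\sigma^2}k^{-k/2}\le N^{-1/2}$. Then $k\sim\log N/\log\log N$.

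Take for $\Psi$ the orthonormal products of Legendre polynomials that have total degree less than $k$ and involve at most $q$ variables. Then

$$\|\psi\|_\infty\le(2k)^{q/2},\qquad |\Psi|\le(1+Jk)^q,\qquad \|f-f^\circ\|\le2BN^{-1/2},$$

and we may take $S=1+sk^q$. By Proposition 2 it suffices to bound $\Delta$ from below. The function $h$ is orthogonal to every element of $\Psi$ that involves a variable other than $x_1,\dots,x_d$.

Suppose $d>q$. Then $\Delta$ is at least the distance from $h$ to the closed space of sums of functions of at most $q$ of these $d$ variables. This distance does not depend on $N$. If it were zero, we would have

$$\partial_1\cdots\partial_{q+1}h=\beta_1\cdots\beta_{q+1}\lambda^{(q+1)}(t)=0$$

on the cube. Then $\lambda$ would be a polynomial, which is impossible since it has poles. So $\Delta\ge c$.

Suppose $d\le q$, and let $Q$ be the projection of $h$ on $\operatorname{span}\Psi$. On the segment $x=y\operatorname{sign}(\beta)$, $|y|\le1$, it is a polynomial in $y$ of degree less than $k$. Lemma 1(a) therefore gives $\|h-Q\|_\infty\ge c\bar\rho^{-k}$.

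A polynomial $F$ of degree less than $2k$ in each of $d$ variables satisfies $\|F\|_\infty\le(2k)^d\|F\|$, by its Legendre expansion and the Cauchy–Schwarz inequality. Applying this to $H_{2k}-Q$ gives

$$c\bar\rho^{-k}\le C\bar\rho^{-2k}+(2k)^d\big(\Delta+C\bar\rho^{-2k}\big).$$

Hence $\Delta\ge ck^{-d}\bar\rho^{-k}$ for large $N$, which gives the stated upper rate.

**Lower bounds.** For (i), apply Lemma 2 with $\theta=-cN^{-1/2}$ and $f_0=0$.

For (ii), fix $0<\kappa<1$ and set

$$k=\lfloor(1-\kappa)\log N/\log\log N\rfloor,\qquad j=\lceil\kappa k/4\rceil.$$

On $[-1,1]^d$, let $G_j=\sum_{i\le j}(|x|^2/2\sigma^2)^i/i!$. Then $\|G-G_j\|_\infty\le C^j/j!\le\bar\rho^{-k}$ for large $N$. The function $g=G_jH_k/G$ therefore satisfies $\|g-h\|_\infty\le C\bar\rho^{-k}$.

The polynomial $G_jH_k$ is bounded by a constant on the cube, and has total degree at most $m=k+2j\le(1+\kappa/2)k+2$. Its tensor Chebyshev coefficients are bounded, and the absolute coefficients of $T_l$ sum to at most $3^l$. So its absolute monomial coefficients sum to at most $C^m$. By (1),

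$$\|g\|_{\mathcal H}\le C^m\sqrt{m!}\le N^{1/2-\kappa/4+o(1)}.$$

Take $\theta=-cN^{-1/2}\bar\rho^{\,k}$ and $f_0=\theta g$. Then $\|f_0\|_{\mathcal H}\to0$, so $f_0\in\mathcal F_q$ for large $N$, and Lemma 2 applies. Since $\kappa$ is arbitrary, the claim follows. $\square$

*Proof of Theorem 4.* (i) Use the pair from the proof of Theorem 1. The first model has $\theta=-cr_N$ and $f=0$. The second has no selection bias and $f=-cr_Ng_{k_N}(x_1)$.

The functions $g_k$ converge uniformly to $h_1$, which is positive and non-constant. So in the second model, for large $N$, we have $\|f^{(1)}\|\ge c'r_N$ and $y_0=f\le0$. In the first,

$$y_0=cr_N\,\phi(t)/\Phi(-t)\ge c'r_N.$$

(ii) We have

$$\hat f-f=(\tilde f+\tilde\theta\hat h-f-\theta h)-(\hat\theta-\theta)\hat h-\theta(\hat h-h).$$

By (3) and Theorem 1, its norm is $O_p(r_N+\delta_N)$. The same holds for $\hat y_0-y_0$, because $\phi(t)/\Phi(-t)$ is bounded and Lipschitz on $[-M,M]$.

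Each map $f\mapsto f^{(j)}$ is an orthogonal projection, so

$$\max_j\|\hat f^{(j)}-f^{(j)}\|\le\|\hat f-f\|=o_p(a_N).$$

Thresholding at $a_N/2$ therefore recovers the active set with probability tending to one. $\square$
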